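\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sd}{\mathrm{sd}}

\begin{document}
\title{No Rational Face-to-Face Self-Similar Subdivision Certifies All Squares of Integer Linear Forms in Four or More Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\small{\bf Abstract}
A finite set of substitutions certifies a form on $\R_+^n$ if, after enough successive applications, all the resulting forms have nonnegative coefficients. This paper asks whether there is a strongest set, one that certifies every form certified by any other. We consider sets of invertible nonnegative rational matrices whose cones cover $\R_+^n$. Such a set is strongest if and only if it certifies the square of every integer linear form, and if and only if its iterated subdivisions eventually refine every rational triangulation. For $n=2$ the difference substitution is strongest. We prove that for $n\ge4$ no set whose iterated subdivisions are face-to-face is strongest, whatever its cells, weights and determinants. The proof shows that following a hyperplane through the subdivisions can be made to increase its arithmetic height. Elementary arguments give the same conclusion, without the face-to-face hypothesis, for normalized sets when $n\ge2$ and for unimodular sets when $n\ge3$. The remaining cases, including general sets with $n=3$, are left open.}

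\section{Introduction}

Polynomial inequalities on $\R_+^n$ arise throughout control and optimization. A simple way to prove one is to transform the form until its coefficients are nonnegative. P\'olya \cite{Polya} did this with a multiplier, and Castle, Powers and Reznick \cite{CPR} determined how far his theorem extends to forms with zeros.

Yang \cite{Yang} used successive changes of variables instead, the difference substitutions. Yao \cite{Yao} showed that a weighted version succeeds on every positive definite form. Hou and Xu \cite{HX} replaced these substitutions by those of an arbitrary convergent self-similar subdivision of the simplex, obtained the same conclusion, and compared three subdivisions experimentally. The copositivity test of Bundfuss and D\"ur \cite{BD} works in a similar way for quadratic forms. When the form has zeros, these methods may run forever. Xu and Yao \cite{XY} gave a necessary condition for the termination of difference substitutions, Hou and Shao \cite{HS} avoided the difficulty by stopping after a precomputed number of steps, and Sloth \cite{Sloth} found a nonnegative quartic that no triangulation certifies.

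Among the forms that can be certified, success depends on the substitutions chosen. The freedom introduced in \cite{HX} therefore raises a question: can one choose a rational substitution set, once and for all, that certifies every form certified by any other? We call such a set universal. Since Yang's original matrices are not normalized, we allow arbitrary column sums, so that the subdivisions are self-similar under projective maps. In two variables the answer is yes, by the Euclidean algorithm. Our main result, Theorem \ref{main}, is that for $n\ge4$ no rational set with face-to-face subdivisions is universal. Every such set fails on an inequality as simple as $(a_1x_1+\cdots+a_nx_n)^2\ge0$ with $a_i\in\Z$.

The closest earlier result known to us comes from multidimensional continued fractions. Grabiner \cite{Gr} proved that no algorithm based on Farey nets discovers rational linear dependences in dimension three or more. Farey nets are unimodular triangulations whose vertices are the rational points of bounded denominator, and they need not be self-similar. Our triangulations are self-similar, but their determinants are arbitrary and their vertices may appear in any order, so neither setting contains the other. Arbitrary determinants are the main difficulty, because common factors can cancel from the coefficients of a linear form during a substitution. We control this by working at the real place and at the relevant primes simultaneously. Some restriction such as self-similarity is necessary: by De Concini and Procesi \cite{DP}, unimodular star subdivisions adapted to a given rational hyperplane can always be found.

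Section 2 defines universal sets and characterizes them. Section 3 derives their basic properties and rules out normalized sets ($n\ge2$) and unimodular sets ($n\ge3$). Section 4 finds cells in general position along a hyperplane, and Section 5 uses them to prove the main theorem. Section 6 gives examples and states what remains open.

\section{Substitution sets and the corresponding subdivisions}

Throughout, $n\ge2$, points are column vectors and linear forms are row vectors. Let $e_1,\dots,e_n$ be the standard basis, let $\T_n$ be its convex hull, and put $E_{ij}=\R e_i+\R e_j$. We identify a nonzero vector of $\R_+^n$ with the point of $\T_n$ on its ray, and a cone with its intersection with $\T_n$. A vector or matrix is \emph{positive} if all its entries are strictly positive.

\subsection{Face-to-face substitution sets}

\begin{definition}
A \emph{substitution set} is a finite set $L$ of invertible $n\times n$ matrices with nonnegative rational entries, such that the cones $A\R_+^n$, $A\in L$, cover $\R_+^n$. Let $L^m$ be the set of products of $m$ members of $L$, with $L^0=\{I\}$. A member $A$ of some $L^m$ is called a \emph{product}, and $\sigma(A)=A\R_+^n$ is its \emph{cell}, of \emph{level} $m$.
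\end{definition}

\begin{definition}
The set $L$ is \emph{normalized} if all column sums of its matrices are $1$. It is \emph{unimodular} if its matrices lie in $GL_n(\Z)$. It is \emph{face-to-face} if, for every $m$, the cells of level $m$ are the maximal simplices of a triangulation $\sd^m$ of $\T_n$.
\end{definition}

If $L$ is face-to-face and $A\in L^m$, then the restriction of $\sd^{m+t}$ to $\sigma(A)$ is the image of $\sd^t$ under $A$. The next lemma supplies many such sets.

\begin{lemma}\label{balanced}
Suppose that the cells of level $1$ form a triangulation. Suppose also that each of its vertices is represented by the same column vector, in the same position, in all the matrices of $L$ in which it occurs. Then $L$ is face-to-face.
\end{lemma}

\begin{proof}
Assume that the cells of level $m$ form a triangulation. Its images under the members of $L$ triangulate the cells of level $1$. Two members of $L$ agree on the face of $\T_n$ that they map onto the intersection of their cells. Hence these images fit together into a triangulation.
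\end{proof}

\subsection{Universal substitution sets}

\begin{definition}
The set $L$ \emph{certifies} a form $F$ if, for some $m$, all the forms $F(AX)$ with $A\in L^m$ have nonnegative coefficients. This is positive termination in the sense of \cite{Yao,HX}. The set $L$ is \emph{universal} if it certifies every form that is certified by some substitution set.
\end{definition}

We say that a linear form $\ell$ \emph{cuts} a product $A$, or its cell, if $\ell A$ has entries of both signs. Equivalently, $\ell$ takes both signs on $\sigma(A)$. The form $(\ell AX)^2$ has a negative coefficient exactly when $\ell$ cuts $A$. Thus $L$ certifies $(\ell X)^2$ if and only if $\ell$ cuts only finitely many products.

\begin{lemma}\label{adapted}
Given finitely many rational linear forms, there is a normalized face-to-face substitution set none of whose matrices is cut by any of them.
\end{lemma}

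\begin{proof}
The kernels of the forms divide $\T_n$ into a complex of rational polytopes. Take its barycentric subdivision. List the vertices of each maximal simplex by the dimension of the polytope of which they are the center, and apply Lemma \ref{balanced}.
\end{proof}

\begin{theorem}\label{equiv}
For a substitution set $L$ the following are equivalent.
\begin{enumerate}
\item[(i)] $L$ is universal.
\item[(ii)] $L$ certifies $(\ell X)^2$ for every integer row vector $\ell$.
\item[(iii)] For every finite cover of $\T_n$ by $(n-1)$-simplices with rational vertices, every cell of sufficiently large level lies in one of these simplices.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{adapted}, (i) implies (ii). Assume (ii). At a large level, no cell is cut by the form defining a facet of a simplex of the cover. Each cell $\sigma$ shares an interior point with some simplex $\tau$ of the cover. The forms defining $\tau$ are then nonnegative on $\sigma$, so $\sigma\subset\tau$. This proves (iii).

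Assume (iii), and let another set certify $F$ at level $m$. Apply (iii) to its cells of level $m$. Every sufficiently long product $A$ of $L$ equals $A'N$, where $F(A'X)$ has nonnegative coefficients and $N$ has nonnegative entries. So $F(AX)$ has nonnegative coefficients.
\end{proof}

If we drop the requirement that the same set be used at every step, (ii) is easy to achieve. Enumerate the integer forms as $\ell_1,\ell_2,\dots$, and at step $m$ apply Lemma \ref{adapted} to the forms $\ell_mA$, where $A$ runs over the products built so far. With a fixed set, the classical example is the following.

\begin{theorem}
For $n=2$, the difference substitution set
$\left\{\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right],
\left[\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right]\right\}$
is universal.
\end{theorem}

\begin{proof}
An integer form $(a,b)$ with $ab<0$ is sent to $(a,a+b)$ and $(b,a+b)$. If one of these still has entries of both signs, the sum of their absolute values is smaller than $|a|+|b|$. Hence $(a,b)$ cuts only finitely many products.
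\end{proof}

\section{Normalized and unimodular substitution sets}

We now collect properties that a universal set must have. In Lemmas \ref{shrink}--\ref{loops}, $L$ is universal but need not be face-to-face.

\begin{lemma}\label{shrink}
Let $W$ be a proper rational subspace of $\R^n$.
\begin{enumerate}
\item[(a)] Every cell of sufficiently large level meets $W$ in a face, possibly empty.
\item[(b)] The angular diameters of the images in $\R^n/W$ of the cells of level $m$ tend uniformly to $0$ as $m\to\infty$. In particular, taking $W=0$, the diameters of the cells tend uniformly to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write $W$ as an intersection of rational hyperplanes. At a large level none of them cuts a cell, so each meets it in a face. For (b), choose finitely many rational hyperplanes of $\R^n/W$ whose closed chambers have small angular diameter. At a large level, the image of each cell lies in one chamber.
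\end{proof}

\begin{lemma}\label{irred}
Let $I'\subset I\subset\{1,\dots,n\}$, and let a product $A$ map each of the coordinate subspaces $\R^{I'}$ and $\R^{I}$ into itself. Suppose that the block $M$ of $A$ with rows and columns in $I\setminus I'$ is positive. Then $M$ has no nonzero proper rational invariant subspace, and the same holds for $M^2,M^3,\dots$.
\end{lemma}

\begin{proof}
The powers of $A$ satisfy the same hypotheses, so it suffices to treat $M$. Suppose that such a subspace exists. Then the characteristic polynomial of $M$ is reducible over $\Q$. Let $g$ be the minimal polynomial over $\Q$ of the Perron root of $M$, and let $w$ be a positive eigenvector. The Perron root is simple, so some eigenvalue of $M$ is not a root of $g$. Hence $g(M)$ has a nonzero row $\lambda$. This row is rational and $\lambda w=0$.

For every $m$ we have $\lambda M^m\ne0$ and $\lambda M^mw=0$, so $\lambda M^m$ has entries of both signs. Extend $\lambda$ by zeros to a form $\ell$ on $\R^n$. The entries of $\ell A^m$ in the positions $I\setminus I'$ are those of $\lambda M^m$. So $\ell$ cuts every $A^m$, contrary to Theorem \ref{equiv}.
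\end{proof}

\begin{lemma}\label{loops}
\begin{enumerate}
\item[(a)] Let $J$ be a segment of positive length in an edge of $\T_n$. There are products $A_0,P$ and indices $i\ne i'$ such that $A_0e_i,A_0e_{i'}\in J$, and $P$ maps $E_{ii'}$ to itself by a positive $2\times2$ block.
\item[(b)] For every $i$ there are products $R,G$ and an index $j$ such that $Re_j$ is a multiple of $e_i$, $Ge_j=\mu e_j$ for some rational $\mu>0$, and all other columns of $R$ and $G$ are positive.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an irrational point $x$ inside $J$, and products $A_m\in L^m$, each extending the previous one, whose cells contain $x$. Each of these cells has an edge on the line of $J$ with $x$ in its interior, and these edges shrink to $x$. Choose $m<m'$ so that the two edges correspond to the same pair of columns, the first lies in $J$, and the second lies in the interior of the first. Take $A_0=A_m$ and $P=A_m^{-1}A_{m'}$.

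(b) Let $\mathbf1=e_1+\cdots+e_n$. At each level, some cell contains $e_i+\delta\mathbf1$ for arbitrarily small $\delta>0$, and therefore has $e_i$ as a vertex. Let the level be large. By Lemma \ref{shrink}(b), the other vertices are close to $e_i$, and modulo $e_i$ their directions are close to that of $\mathbf1$. So they are positive.

Thus for each $i$ there are a product $B_i$ and an index $f(i)$ such that column $f(i)$ of $B_i$ is a multiple of $e_i$ and the other columns are positive. Choose $a,b\ge1$ with $f^a(i)=f^{a+b}(i)$, and call this index $j$. Take $R=B_iB_{f(i)}\cdots B_{f^{a-1}(i)}$ and $G=B_jB_{f(j)}\cdots B_{f^{b-1}(j)}$.
\end{proof}

These lemmas already exclude the two most familiar kinds of substitution. Part (b) below is related to the known failure of convergence of the unweighted difference substitution \cite{Yao}, which is also Poincar\'e's continued fraction algorithm \cite{No}.

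\begin{theorem}\label{easy}
\emph{(a)} For $n\ge2$, no normalized substitution set is universal.

\emph{(b)} For $n\ge3$, no unimodular substitution set is universal.
\end{theorem}

\begin{proof}
Suppose that $L$ is universal. If $L$ is normalized, the positive block of $P$ in Lemma \ref{loops}(a) has column sums $1$. It therefore has the rational eigenvalue $1$, contrary to Lemma \ref{irred}.

If $L$ is unimodular, then $\mu=1$ in Lemma \ref{loops}(b). Deleting row and column $j$ of $G$ leaves a positive integer matrix of order $n-1\ge2$. So $G$ has spectral radius greater than $1$, and a corresponding nonnegative eigenvector $w$ is not a multiple of $e_j$. Every cell $\sigma(G^m)$ contains both $e_j$ and $w$, contrary to Lemma \ref{shrink}(b).
\end{proof}

\section{Cells in general position}

In this section $n\ge3$, and $L$ is universal and face-to-face. Replacing $L$ by $L^m$ preserves both properties. So by Lemma \ref{shrink}(b) we may assume, here and in Section 5, that \emph{every edge of $\T_n$ is subdivided in $\sd^1$}.

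Fix an integer $s\ge1$ and a finite set $Z\subset\Q^n\setminus\{0\}$. A \emph{system} is an $s$-tuple $V=(V_1,\dots,V_s)$ of proper subspaces of $\Q^n$. A vector \emph{avoids} $V$ if it lies in none of them. Our aim is to find a product $A$ of bounded length, cut by a given form, that moves the vectors of $Z$ off a given system.

We use two classical results; see \cite{Fu}. By Birkhoff's recurrence theorem, every nonempty closed shift-invariant set of infinite words over a finite alphabet contains a word in which each factor occurs infinitely often. By van der Waerden's theorem, for given $c$ and $n$, every coloring of a sufficiently long interval of integers with $c$ colors has a monochromatic arithmetic progression of $n$ terms.

\subsection{Two ways of avoiding a system}

\begin{lemma}\label{interior}
Let $\mathcal P$ be a finite set of positive products. There is an $N$ with the following property. For all $P_1,\dots,P_N\in\mathcal P$ and every system $V$, there is a $t$ with $1\le t\le N$ such that $P_1\cdots P_tz$ avoids $V$ for all $z\in Z$.
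\end{lemma}

\begin{proof}
Consider words $(P_1,a_1,z_1)\cdots(P_m,a_m,z_m)$ over the alphabet $\mathcal P\times\{1,\dots,s\}\times Z$. Call such a word \emph{bad} if some system $V$ satisfies $P_1\cdots P_tz_t\in V_{a_t}$ for all $t$. Since the matrices are invertible, factors of bad words are bad. If the lemma fails, there are arbitrarily long bad words. By compactness and Birkhoff's theorem, there is then an infinite word whose factors are all bad and all occur infinitely often.

Fix an index $a$ that occurs in this word. For a factor $u$, written as above, let $W(u)$ be the span of the vectors $P_1\cdots P_tz_t$ with $a_t=a$. It is a proper subspace, because $u$ is bad. Choose $u$ with $\dim W(u)$ maximal, so that $W(u)\ne0$. Some word $uu'u$ is also a factor. The space $W(uu'u)$ contains both $W(u)$ and $PW(u)$, where $P$ is the product of the matrices in $uu'$. By maximality, $PW(u)=W(u)$. As $P$ is positive, this contradicts Lemma \ref{irred}.
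\end{proof}

\begin{lemma}\label{boundary}
Let $J$ be a segment of positive length in an edge of $\T_n$. There are an index $j$ and a finite set $\mathcal B(J)$ of products with the following properties.
\begin{enumerate}
\item[(a)] Column $j$ of each $B\in\mathcal B(J)$ lies in $J$, and the other columns are positive.
\item[(b)] For every system $V$ there is a $B\in\mathcal B(J)$ such that $Bz$ avoids $V$ for all $z\in Z$ that are not multiples of $e_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $A_0,P,i,i'$ from Lemma \ref{loops}(a), and take $R,G,j,\mu$ from Lemma \ref{loops}(b) for this $i$. Let $N$ be given by van der Waerden's theorem for $s|Z|$ colors and $n$ terms, and put
\[
\mathcal B(J)=\{A_0P^mRG^b:\ 0\le m\le s,\ 0\le b<N\}.
\]
Property (a) is clear.

Apply Lemma \ref{irred} to the block of $G$ obtained by deleting row and column $j$. Its order is at least $2$, so none of its powers has a rational eigenvalue. Hence $\Q^n=\Q e_j\oplus Y$, where $Y$ is a $G$-invariant hyperplane on which every power $G^h$, $h\ge1$, acts irreducibly.

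We first choose $m$. The hyperplane $RY$ does not contain $e_i$, so it meets $E_{ii'}$ in a line, spanned by some $z_0$. By Lemma \ref{irred}, the vectors $P^mz_0$ are pairwise independent. Suppose that $V_a=A_0P^mRY$ for two values of $m$. Then $V_a$ contains two independent vectors of $A_0E_{ii'}$. It therefore contains $A_0P^mRe_j$, which is impossible since $e_j\notin Y$. So each $V_a$ excludes at most one $m$. We can thus fix $m\le s$ so that none of the proper subspaces $V_a'=(A_0P^mR)^{-1}V_a$ contains $Y$.

Suppose that no $b<N$ satisfies (b) with this $m$. Color each $b$ by a pair $(a,z)$ with $z\notin\Q e_j$ and $G^bz\in V'_a$. A monochromatic progression gives $a$, $z$, $b$ and $h\ge1$ with $G^{b+hk}z\in V_a'$ for $0\le k<n$. By the Cayley--Hamilton theorem, the span of these $n$ vectors is $G^h$-invariant. It contains $(G^h-\mu^hI)G^bz$, a nonzero vector of $Y$, and so it contains $Y$. This contradicts the choice of $m$.
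\end{proof}

\subsection{Central forms}

\begin{definition}
The \emph{end pieces} of an edge $[e_i,e_j]$ are the two edges of $\sd^2$ in it that contain $e_i$ or $e_j$. The \emph{central part} of $[e_i,e_j]$ is the closed segment between them. A real linear form $\ell$ is \emph{central} if, for some $i$ and $j$, we have $\ell_i\ell_j<0$ and the zero of $\ell$ on $[e_i,e_j]$ lies in the central part.
\end{definition}

The central part has positive length and rational endpoints. It contains all the vertices of $\sd^1$ in the interior of the edge.

\begin{lemma}\label{irrational}
Let $\xi$ be a real linear form that has entries of both signs and is not proportional to a rational form. There is a positive product $P$ such that $\ell P$ is central for all $\ell$ sufficiently close to $\xi$.
\end{lemma}

\begin{proof}
Fix a positive rational vector $w'$ with $\xi w'<0$. The positive rational vectors $w$ with $\xi w>0$ span $\Q^n$, so for one of them $\xi w/\xi w'$ is irrational. The zero $x$ of $\xi$ on the segment $[w,w']$ is then an irrational interior point of $\T_n$. Take products $A_m\in L^m$, each extending the previous one, whose cells contain $x$. By Lemma \ref{shrink}, for large $m$ the matrix $A_m$ is positive and its cell has an edge $\varepsilon_m$ on the line through $w,w'$, with $x$ in its interior. We have $\varepsilon_{m+1}\subsetneq\varepsilon_m$.

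Suppose that for all large $m$ the point $A_m^{-1}x$ is not in the central part of its edge. Then $\varepsilon_{m+2}$ shares an endpoint $y$ with $\varepsilon_m$. This $y$ is an endpoint of $\varepsilon_{m+1}$, and it is the only one that lies in $\varepsilon_{m+2}$. Since $\varepsilon_{m+3}$ shares an endpoint with $\varepsilon_{m+1}$, it too contains $y$. By induction all later edges contain $y$. Hence $x=y$ is rational, a contradiction.

So for some large $m$ the point $A_m^{-1}x$ lies in a central part, and in its interior because it is irrational. The form $\xi A_m$ changes sign along the edge at this point. Take $P=A_m$.
\end{proof}

\begin{definition}
A product $A$ is \emph{good} for a form $\ell$ and a system $V$ if $\ell$ cuts $A$ and, for every pair $i,j$ with $(\ell A)_i(\ell A)_j<0$, the vector $Az$ avoids $V$ for all $z\in Z\setminus E_{ij}$.
\end{definition}

If $P$ is a product and $B$ is good for $\ell P$ and $P^{-1}V$, then $PB$ is good for $\ell$ and $V$.

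\begin{theorem}\label{good}
There are a finite set $\mathcal A$ of products and a finite set $\mathcal E$ of hyperplanes with the following property. For every central form $\ell$ with $\ker\ell\notin\mathcal E$ and every system $V$, some $A\in\mathcal A$ is good for $\ell$ and $V$.
\end{theorem}

\begin{proof}
We begin with an observation. Let $\xi\ne0$ be a real form, let $A$ be a product with $\xi A\ge0$, and let $J$ be a segment of positive length in an edge of $\sigma(A)$. For $B\in\mathcal B(A^{-1}J)$, the form $\xi A$ is strictly positive on the positive columns of $B$. If $\ell$ is close enough to $\xi$ and negative on $J$, then each $\ell AB$ has one negative entry, in position $j$, and all its other entries are positive. By Lemma \ref{boundary}, for every system $V$ one of the finitely many products $AB$ is good for $\ell$ and $V$. The same holds with all signs reversed.

We now choose a neighborhood of each form $\xi$ on the unit sphere. There are three types.

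\emph{Type 1: $\xi$ has entries of both signs and is not proportional to a rational form.} Take the neighborhood and the positive product given by Lemma \ref{irrational}.

\emph{Type 2: $\xi\ge0$ or $\xi\le0$.} Fix a segment of positive length in the interior of each end piece. Every central form is negative on one of these segments and positive on another. Apply the observation with $A=I$. We obtain a neighborhood of $\xi$ and a finite list of products which contains a good product for every central form in that neighborhood and every system.

\emph{Type 3: $\xi$ has entries of both signs and is proportional to a rational form.} At some level $\xi$ cuts no cell. At that level there are two cells $\sigma(A^+)$ and $\sigma(A^-)$, with $\xi A^+\ge0\ge\xi A^-$, that share a facet in $\ker\xi$. Let $g_1,\dots,g_{n-1}$ be the vertices of this facet, and put $J_{ab}=\{g_a+tg_b:0\le t\le\frac12\}$ for $a\ne b$. Suppose that $\ker\ell\ne\ker\xi$, and choose $a$ with $|\ell g_a|$ maximal. Then $\ell$ has a constant strict sign on $J_{ab}$. Apply the observation to $A^+$ if this sign is negative, and to $A^-$ if it is positive. We obtain a neighborhood of $\xi$ and a finite list of products which contains a good product for every $\ell$ in that neighborhood with $\ker\ell\ne\ker\xi$ and every system.

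Cover the sphere by finitely many of these neighborhoods. Let $\mathcal P$ consist of the products attached to those of Type 1, and take $N$ from Lemma \ref{interior}. Start from a central form $\ell$. As long as $\ell P_1\cdots P_t$, rescaled to unit length, lies in a chosen neighborhood of Type 1, let $P_{t+1}$ be the attached product. Every form obtained in this way is central.

If the process runs for $N$ steps, then by Lemma \ref{interior} one of the products $P_1\cdots P_t$ is good. Otherwise it stops at some $t<N$, in a neighborhood of Type 2 or 3. Then $P_1\cdots P_t$, followed by a member of the corresponding list, is good, unless $\ker(\ell P_1\cdots P_t)$ is the kernel of one of the chosen forms $\xi$ of Type 3. Only finitely many products and finitely many exceptional hyperplanes arise.
\end{proof}

\section{Nonexistence of universal face-to-face sets}

For $n\ge4$, a universal set must place more and more cells around an edge. We show that this forces the coefficients of some linear forms to grow. In the next lemma $L$ is as in Section 4.

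\begin{lemma}\label{twins}
Let $n\ge4$ and $s\ge1$. There are a level $t_0$ and a finite set $Z\subset\Q^n\setminus\{0\}$ with the following property. Let $\varepsilon$ be an edge of $\sd^{t_0}$ contained in an edge $[e_i,e_j]$. Then there are indices $k\ne l$ and matrices $C_0,\dots,C_s$, each a positive rational multiple of a member of $L^{t_0}$, with $C_0\in L^{t_0}$, such that
\begin{enumerate}
\item[(a)] the vectors $C_ae_k$ and $C_ae_l$ do not depend on $a$, and represent the endpoints of $\varepsilon$;
\item[(b)] for $a\ne b$, the matrix $C_a-C_b$ has a column in $Z\setminus E_{ij}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be an interior point of $\varepsilon$. The cells of level $t_0$ containing $x$ all have $\varepsilon$ as an edge, and they cover a neighborhood of $x$ in $\T_n$. So their images modulo $E_{ij}$ cover the orthant $\R_+^{n-2}$. Since $n-2\ge2$, Lemma \ref{shrink}(b) shows that there are more than $sn^2$ such cells when $t_0$ is large, uniformly in $\varepsilon$. Hence $s+1$ distinct cells among them have products $C_0,\dots,C_s$ in which the two endpoints of $\varepsilon$ occupy the same ordered pair of columns $(k,l)$.

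On $E_{kl}$ the map $C_0^{-1}C_a$ is diagonal, with positive diagonal entries. Both $C_0$ and $C_a$ carry the vertices of $\sd^1$ on $[e_k,e_l]$ onto the vertices of $\sd^{t_0+1}$ on $\varepsilon$, in the same order. So $C_0^{-1}C_a$ fixes an interior point of $[e_k,e_l]$, and is therefore scalar on $E_{kl}$. Rescaling $C_a$ gives (a).

Suppose that $a\ne b$ and that all columns of $C_a-C_b$ lie in $E_{ij}$. Let $u$ be the sum of the columns of $C_a$ other than $k$ and $l$. For small $\delta>0$ the point $x+\delta u$ is interior to both cells, which is impossible. So some column lies outside $E_{ij}$. Let $Z$ consist of one such column for each $\varepsilon$, $a$ and $b$.
\end{proof}

For a place $v$ of $\Q$, that is, $v=\infty$ or a prime, let $|\cdot|_v$ be the usual absolute value on the completion $\Q_v$. The product formula states that $\prod_v|c|_v=1$ for $c\in\Q\setminus\{0\}$.

\begin{lemma}\label{large}
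Let $d\ge2$, and let $S$ be a finite set of places containing $\infty$. For each $v\in S$ let $\Lambda_v$ be a finite nonempty set of nonzero linear forms on $\Q_v^d$. Then
\[
\prod_{v\in S}\ \min_{\lambda\in\Lambda_v}|\lambda y|_v
\]
is unbounded as $y$ runs over the positive primitive vectors of $\Z^d$.
\end{lemma}

\begin{proof}
Choose independent positive integer vectors $y_0,y_1$ at which none of the forms vanishes, and let $y=y_0+r!\,y_1$. As $r\to\infty$, we have $|\lambda y|_\infty\to\infty$ for $\lambda\in\Lambda_\infty$, while $|\lambda y|_p\to|\lambda y_0|_p>0$ for $\lambda\in\Lambda_p$. The greatest common divisor of the entries of $y$ divides a fixed nonzero $2\times2$ minor of $[y_0\ y_1]$. Dividing $y$ by it changes the product by a bounded factor.
\end{proof}

\begin{theorem}\label{main}
For $n\ge4$, no face-to-face substitution set is universal.
\end{theorem}

\begin{proof}
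Suppose that $L$ is face-to-face and universal, and pass to a power as in Section 4. Let $S$ be a finite set of places, containing $\infty$, such that $L\subset GL_n(\Z_p)$ for all $p\notin S$. Put $s=|S|$. Take $t_0$ and $Z$ from Lemma \ref{twins}, and use this $s$ and $Z$ in Theorem \ref{good}.

The \emph{height} of a nonzero rational form $\ell$ is
\[
H(\ell)=\prod_v\|\ell\|_v,\qquad\text{where }\|\ell\|_v=\max_i|\ell_i|_v .
\]
By the product formula it is unchanged by rational rescaling. If $\ell$ is a primitive integer vector, then $H(\ell)=\|\ell\|_\infty$. If moreover $C$ is a rational matrix lying in $GL_n(\Z_p)$ for all $p\notin S$, then
\begin{equation}\label{height}
H(\ell C)=\prod_{v\in S}\|\ell C\|_v .
\end{equation}

\emph{Step 1: forms whose height cannot grow.}
Call a central rational form $\ell$ \emph{extremal} if $H(\ell A)\le H(\ell)$ for every product $A$ such that $\ell A$ is central. A central rational form $\ell$ cuts only finitely many products. So there are finitely many central forms $\ell A$, they include $\ell$, and one of greatest height among them is extremal. Central rational forms have unbounded height. Hence there are extremal primitive integer forms $\ell_1,\ell_2,\dots$ with $H_r=H(\ell_r)\to\infty$.

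After passing to a subsequence, $\ell_r/H_r$ converges to some $\xi_\infty$ in $\R^n$, and $\ell_r$ converges to some $\xi_p$ in $\Z_p^n$ for each prime $p\in S$. All these limits have norm $1$. So the subspaces
\[
V_v=\{z\in\Q^n:\xi_vz=0\},\qquad v\in S,
\]
form a system $V$. We shall show that $\ell_r$ is not extremal when $r$ is large.

\emph{Step 2: an edge that is cut for a long time.}
By Theorem \ref{good}, after passing to a subsequence, one product $A$ is good for $V$ and every $\ell_r$. We may also assume that the signs of the entries of $\ell_rA$ do not depend on $r$. A vector with entries of both signs is determined, up to a factor, by these signs and by the ratios of its positive entries to its negative entries. Since $H_r\to\infty$, there is a pair $i,j$ with $(\ell_rA)_i(\ell_rA)_j<0$ such that the zero $x_r$ of $\ell_rA$ on $[e_i,e_j]$ takes infinitely many values. We may assume that the $x_r$ are distinct.

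The point $x_r$ is rational, so by Lemma \ref{shrink}(a) there is a least $m_r$ such that it is a vertex of $\sd^{m_r}$. Each level has finitely many vertices, so $m_r\to\infty$. We may therefore assume that all $x_r$ lie in the interior of one edge $\varepsilon$ of $\sd^{t_0}$.

Take $k,l$ and $C_0,\dots,C_s$ from Lemma \ref{twins} for this $\varepsilon$. Let $p\notin S$. Columns of products are primitive in $\Z_p^n$, and $C_ae_k=C_0e_k$. So the factor by which $C_a$ was rescaled is a $p$-adic unit, and $C_a\in GL_n(\Z_p)$.

\emph{Step 3: a transversal direction.}
For $a\ne b$ put $D_{ab}=A(C_a-C_b)$. Columns $k$ and $l$ of $D_{ab}$ vanish. Since $A$ is good, Lemma \ref{twins}(b) gives $\xi_vD_{ab}\ne0$ for every $v\in S$. Apply Lemma \ref{large} in the remaining $n-2$ coordinates. It gives a primitive integer vector $y\ge0$, with $y_k=y_l=0$, such that $\prod_{v\in S}\min_{a\ne b}|\xi_vD_{ab}y|_v>2^s$. This $y$ does not depend on $r$. So for all large $r$,
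\begin{equation}\label{gain}
\prod_{v\in S}\ \min_{a\ne b}|\ell_rD_{ab}y|_v>2^sH_r .
\end{equation}

\emph{Step 4: following the edge.}
The point $x_r'=C_a^{-1}x_r$ of $[e_k,e_l]$ does not depend on $a$. It first becomes a vertex at level $m_r-t_0$. Put $t=m_r-t_0-1$, and choose $U\in L^t$ whose cell contains $x_r'+\delta y$ for arbitrarily small $\delta>0$. This cell contains $x'_r$, so it has an edge in $[e_k,e_l]$ with $x_r'$ in its interior.

The point $U^{-1}x_r'$ is a vertex of $\sd^1$ in the interior of an edge of $\T_n$. For each $a$, the form $\ell_rAC_aU$ vanishes at this point, but not on the whole edge. Hence
\begin{equation}\label{allcentral}
\ell_rAC_aU\ \text{ is central for }a=0,\dots,s.
\end{equation}

Let $r$, and with it $t$, be so large that Lemma \ref{shrink}(a) applies to $W=E_{kl}+\R y$. Then $\sigma(U)\cap W$ is a face of $\sigma(U)$ that is not contained in $E_{kl}$. So $U$ has a column
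\[
u=cy+w,\qquad c\in\Q\setminus\{0\},\quad w\in E_{kl}.
\]
For $p\notin S$ the column $u$ is $p$-integral and $y$ is primitive, so $|c|_p\le1$. The product formula now gives
\begin{equation}\label{c}
\prod_{v\in S}|c|_v\ge1 .
\end{equation}

\emph{Step 5: one of the heights has grown.}
The number $\theta_a=\ell_rAC_au$ is an entry of $\ell_rAC_aU$. Since $D_{ab}w=0$, we have $\theta_a-\theta_b=c\,\ell_rD_{ab}y$. For $v\in S$ put
\[
\delta_v=\min_{a\ne b}|\theta_a-\theta_b|_v=|c|_v\min_{a\ne b}|\ell_rD_{ab}y|_v .
\]
For each $v$, at most one index $a$ satisfies $|\theta_a|_v<\delta_v/2$. There are $s+1$ indices and only $s$ places. So some $a$ satisfies $|\theta_a|_v\ge\delta_v/2$ for all $v\in S$. By (\ref{height}), (\ref{gain}) and (\ref{c}),
\[
H(\ell_rAC_aU)\ \ge\ \prod_{v\in S}|\theta_a|_v\ \ge\ 2^{-s}\prod_{v\in S}\delta_v\ >\ H_r .
\]
The matrix $AC_aU$ is a positive rational multiple of a product. In view of (\ref{allcentral}), the form $\ell_r$ is not extremal. This contradiction completes the proof.
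\end{proof}

The failure is not confined to finitely many forms.

\begin{corollary}\label{cor}
Let $L$ be a substitution set that is face-to-face with $n\ge4$, or unimodular with $n\ge3$, or normalized with $n\ge2$. There are infinitely many pairwise nonproportional integer forms $\ell$ such that $L$ does not certify $(\ell X)^2$. Each of these squares is certified in one step by some normalized face-to-face set.
\end{corollary}

\begin{proof}
Let $\mathcal F$ be the set of rational forms, up to scaling, that cut infinitely many products. It is nonempty by Theorems \ref{equiv}, \ref{easy} and \ref{main}. Suppose that it is finite. For each product $A$, the map $\ell\mapsto\ell A^{-1}$ sends $\mathcal F$ injectively into itself, so it permutes $\mathcal F$. Hence each $\ell\in\mathcal F$ cuts every cell.

Fix $\ell\in\mathcal F$, a point $x\in\T_n$ outside $\ker\ell$, and a nested sequence of cells, one of each level, containing $x$. By compactness their intersection also contains a point $x'$ of $\ker\ell$. Every rational form that strictly separates $x$ from $x'$ belongs to $\mathcal F$, so $\mathcal F$ is infinite after all. The last assertion is Lemma \ref{adapted}.
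\end{proof}

In matrix terms, for such an $L$ there are integer copositive matrices $M=\ell^{\mathrm{Tr}}\ell$ of rank one on which the partition test ``$A^{\mathrm{Tr}}MA$ has nonnegative entries for all $A\in L^m$'' never succeeds.

\section{Examples}

For normalized and unimodular sets, a failing square can often be read off from a single matrix.

\medskip
\textbf{Example 1.} The three normalized sets $L_1,L_2,L_3$ compared in \cite{HX} contain, respectively,
\[
B_1=\begin{bmatrix}0&\frac12&\frac13\\[2pt]1&\frac12&\frac13\\[2pt]0&0&\frac13\end{bmatrix},\qquad
B_2=\begin{bmatrix}\frac12&0&\frac12\\[2pt]\frac12&\frac12&0\\[2pt]0&\frac12&\frac12\end{bmatrix},\qquad
B_3=\begin{bmatrix}\frac23&\frac13&\frac13\\[2pt]\frac13&\frac23&\frac13\\[2pt]0&0&\frac13\end{bmatrix}.
\]
The first two entries of $(2,-1,0)B_1^m$ are $(-\frac12)^m(2,-1)$, so $L_1$ does not certify $(2x_1-x_2)^2$. The vector $(1,-1,0)B_2^m$ is nonzero and its entries sum to $0$, while $(1,-1,0)B_3^m=3^{-m}(1,-1,0)$. So neither $L_2$ nor $L_3$ certifies $(x_1-x_2)^2$, although $L_1$ does so in one step.

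\medskip
\textbf{Example 2.} For $n=3$, Yang's unimodular set contains the matrix with columns $e_1$, $e_1+e_3$ and $e_1+e_2+e_3$. This matrix fixes the row $(1,-1,-2)$. So the set does not certify $(x_1-x_2-2x_3)^2$.

\medskip
\textbf{Example 3.} Let $q_1,\dots,q_n$ be positive rationals. For each permutation $\pi$, take the matrix whose $j$-th column is $q_j(e_{\pi(1)}+\cdots+e_{\pi(j)})$. These are the difference substitutions with general weights \cite{Yao}. In general they are neither normalized nor unimodular, but by Lemma \ref{balanced} they are face-to-face. So for $n\ge4$, every choice of weights fails on infinitely many squares of integer linear forms. Using several choices of weights in a fixed periodic order does not help. One full period is again a substitution set, and the proof of Lemma \ref{balanced} shows that it is face-to-face. Theorem \ref{main} is proved by contradiction and does not exhibit these squares.

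\medskip
Two cases are not settled here. We do not know whether a universal set exists for $n=3$. Such a set could be neither normalized nor unimodular, and Lemma \ref{twins} is unavailable because at most two triangles share an edge. We also do not know whether the face-to-face hypothesis can be removed from Theorem \ref{main}. Its essential use is in Lemma \ref{twins}(a), where it makes different cells parametrize a common edge in the same way.

\end{document}
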